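# On the Admissible Step Bounds for Linearization Methods in Nonlinear Approximation

Claude

*Autonomous unpublished manuscript*

A nonlinear approximation problem is linearized, the linear problem is solved under a step bound $\mu_k$, and an exact line search follows. We determine the sequences $(\mu_k)$ for which, in the worst case over all problems and all choices left open by the method, every accumulation point of a bounded run is stationary. This is done for arbitrary sequences and smooth problems, and for sequences bounded away from zero and two classes of analytic type. For $\mu_k=(k+1)^\theta$, $\theta\geqslant0$, the conditions are $\theta=0$ for $C^1$ or $C^\infty$ problems, $\theta\leqslant1/8$ for subanalytic problems with locally Lipschitz derivative, and $\theta<1/4$ for analytic problems with a polyhedral norm and finitely many linear constraints. For locally Lipschitz derivatives, at least one stationary accumulation point is guaranteed exactly when $\sum\min\{\mu_k,\mu_k^{-2}\}=\infty$.

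## 1. Introduction

**Definition 1.1.** Let $Z_\mu$, $\mu>0$, be point-to-set maps on a set $E$, and let $\mu_0,\mu_1,\dots$ be positive numbers. A *run* with step bounds $(\mu_k)$ is a sequence $(a_k)$ with $a_{k+1}\in Z_{\mu_k}(a_k)$.

The maps studied here are those of Reemtsen [15]. Let $C(T)$, $T$ compact, carry any norm. Let $f\in C(T)$, and let $F:\mathbb R^p\to C(T)$ be continuously Fréchet differentiable. Let $E\neq\emptyset$ be the solution set of finitely or infinitely many linear equations and inequalities in $\mathbb R^p$. The problem is to minimize $z$ on $E$, where

$$z(a)=\|f-F(a)\|,\qquad m(a,h)=\|f-F(a)-F'(a)h\|.$$

A vector norm $n$ is regarded as part of the problem. The set $Z_\mu(a)$ consists of all points $a+\lambda d$ such that

$$d\text{ minimizes }m(a,h)\text{ subject to }a+h\in E,\ n(h)\leqslant\mu,\tag{1.1}$$

$$\lambda\text{ minimizes }z(a+\lambda d)\text{ on }[0,1].\tag{1.2}$$

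A point $a\in E$ is *stationary* if $h=0$ solves (1.1). A run ends if it reaches such a point.

It is proved in [15] that all accumulation points of a bounded run are stationary if $\mu_k=l(a_k)$, where $l$ is continuous and is positive at the nonstationary points. Section 4 of that paper notes that in practice only the numbers $\mu_k$ are available, and asserts for bounded $\mu_k$ that their size does not affect global convergence. We ask for which sequences $(\mu_k)$ this is so.

**Definition 1.2.** The sequence $(\mu_k)$ is *admissible* for a class of problems if, for each problem of the class, every accumulation point of every bounded infinite run is stationary. It is *weakly admissible* if every such run has at least one stationary accumulation point.

Step bounds can be too large as well as too small, although the line search is exact. How large they may be depends on whether $F$ is analytic or merely $C^\infty$. For analytic $F$ it also depends on the norm: Chebyshev approximation on a finite set tolerates faster growth than Chebyshev approximation on an interval or least squares approximation.

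Section 2 provides a descent estimate and a general convergence theorem. The characterizations are stated in Section 3 and compared with earlier work in Section 4. Two results from subanalytic geometry are quoted in Appendix 1, and all proofs are collected in Appendix 2.

## 2. A Convergence Theorem for Growing Step Bounds

For $a\in E$ we put

$$\chi(a)=z(a)-\min\{m(a,h)\mid a+h\in E,\ n(h)\leqslant1\}.$$

Since $m(a,\cdot)$ is convex, $a$ is stationary if and only if $\chi(a)=0$.

A *modulus* is a concave increasing bijection $\omega$ of $[0,\infty)$. Its inverse, which is convex, is denoted by $\gamma$. For each compact $R\subseteq E$ there are a modulus $\omega$ and an $L>0$ with

$$\|F'(a+h)-F'(a)\|\leqslant L\,\omega(n(h))\qquad\text{for }a\in R,\ n(h)\leqslant1.\tag{2.1}$$

**Lemma 2.1.** (a) *Near each nonstationary point, $\chi$ is bounded away from zero.*

(b) *Let* (2.1) *hold, $a\in R$, $b\in Z_\mu(a)$, and $\sigma=\chi(a)/\max\{1,\mu\}$. Then*

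$$z(a)-z(b)\geqslant\tfrac12\sigma\min\{1,\mu,\gamma(\sigma/2L)\}.\tag{2.2}$$

**Definition 2.1.** The problem has the *exponent* $\kappa\geqslant1$ at $\hat a\in E$ if there is a $c>0$ such that $\chi(a)\geqslant c\,(z(a)-z(\hat a))^\kappa$ for all $a\in E$ near $\hat a$ with $z(a)>z(\hat a)$.

Throughout the paper,

$$S_k=\sum_{j<k}\mu_j^{-2}.$$

**Theorem 2.1.** *Let $F'$ be locally Lipschitz continuous and $\inf\mu_k>0$. Suppose that the problem has the exponent $\kappa$ at each accumulation point of a bounded infinite run. If $\mu_k^{4\kappa-2}=o(S_k)$, then all these points are stationary.*

*Remark* 2.1. Our sufficiency proofs use only (2.2), up to a constant factor, and $n(a_{k+1}-a_k)\leqslant\mu_k$. They therefore apply to bounds computed during the run, and to line searches that achieve a fixed fraction of the decrease in (1.2).

## 3. The Admissible Sequences

All counterexamples below are unconstrained, and $n$ is the maximum norm. We begin with weak admissibility. Let $\mathcal C_\omega$ be the class of problems for which (2.1) holds on each compact $R$ with the given modulus $\omega$.

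**Theorem 3.1.** *The sequence $(\mu_k)$ is weakly admissible for $\mathcal C_\omega$ if and only if, for every $c>0$,*

$$\sum_{\mu_k\leqslant1}\mu_k+\sum_{\mu_k>1}\frac{\gamma(c/\mu_k)}{\mu_k}=\infty.\tag{3.1}$$

*If this fails and $1\leqslant q<\infty$, then $\mathcal C_\omega$ contains an $\ell_q$-problem with two parameters, bounded level sets and a single stationary point, for which each point of a nonempty open set starts a run converging to a nonstationary point. For $\omega(t)=t$, the map $F$ can be taken to be a quadratic polynomial.*

**Corollary 3.1.** (a) *For the problems with locally Lipschitz $F'$, and equally for those with polynomial $F$, weak admissibility is equivalent to*

$$\sum_k\min\{\mu_k,\mu_k^{-2}\}=\infty.\tag{3.2}$$

(b) *For the class of all problems, it is equivalent to $\sum_{\mu_k\leqslant N}\mu_k=\infty$ for some $N$.*

Admissibility depends on the order of the $\mu_k$ as well as on their size.

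**Definition 3.1.** The sequence $(\mu_k)$ *permits excursions* if there are indices $s_j<e_j$, $j=1,2,\dots$, with

$$\inf_j\mu_{s_j}>0,\qquad\mu_{e_j}\to\infty,\qquad\sum_{s_j<k<e_j}\mu_k\to0.$$

**Theorem 3.2.** *The following are equivalent.*

(i) *$(\mu_k)$ is admissible for the class of all problems.*

(ii) *$(\mu_k)$ is admissible for the unconstrained least squares problems with $F\in C^\infty$.*

(iii) *$\sum\mu_k=\infty$, and $(\mu_k)$ does not permit excursions.*

*Remark* 3.1. A bounded sequence is thus admissible exactly when $\sum\mu_k=\infty$. This is the proviso that the assertion in [15] needs. A sequence with $\inf\mu_k>0$ is admissible exactly when it is bounded.

For example, let $\mu_k=k$ whenever $k$ is a power of two. If all other bounds equal $1$, the sequence is not admissible. If they are *reduced* to $1/(k+1)$, it is.

We turn to problems of analytic type.

**Definition 3.2.** A problem is *subanalytic* if $F'$ is locally Lipschitz continuous and the graph of $z|_E$ is a subanalytic set. It is *polyhedral* if $T$ is finite, the unit ball of $\|\cdot\|$ is a polytope, $F$ is real analytic, and there are finitely many constraints.

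The first class contains the second. For semialgebraic $E$, it also contains discrete least squares approximation with analytic $F$, and uniform approximation on a compact interval when $f(t)-F(a)(t)$ is analytic in $(a,t)$.

**Lemma 3.1.** *At each point of $E$, a subanalytic problem has an exponent $\kappa<2$, and a polyhedral problem has the exponent $1$.*

The bounds that now follow from Theorem 2.1 cannot be improved.

**Theorem 3.3.** *Let $\inf\mu_k>0$.*

(a) *$(\mu_k)$ is admissible for the subanalytic problems if and only if*

$$\mu_k^6=O(S_k^{1+\varepsilon})\qquad\text{for every }\varepsilon>0.\tag{3.3}$$

*This condition is necessary already for least squares problems with analytic $F$.*

(b) *$(\mu_k)$ is admissible for the polyhedral problems if and only if*

$$\mu_k^2=o(S_k).\tag{3.4}$$

*This condition is necessary already for $\ell_1$-approximation, or Chebyshev approximation, on two points.*

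**Corollary 3.2.** *For $\mu_k=(k+1)^\theta$ the exact ranges are as follows.*

| Class of problems | Admissible | Weakly admissible |
|---|---|---|
| $F\in C^1$ | $-1\leqslant\theta\leqslant0$ | $-1\leqslant\theta\leqslant0$ |
| $F'$ locally $\alpha$-Hölder, $0<\alpha\leqslant1$ | $-1\leqslant\theta\leqslant0$ | $-1\leqslant\theta\leqslant\alpha/(1+\alpha)$ |
| $F\in C^\infty$ | $-1\leqslant\theta\leqslant0$ | $-1\leqslant\theta\leqslant1/2$ |
| subanalytic | $-1\leqslant\theta\leqslant1/8$ | $-1\leqslant\theta\leqslant1/2$ |
| polyhedral | $-1\leqslant\theta<1/4$ | $-1\leqslant\theta\leqslant1/2$ |

*Remark* 3.2. The map $(y_1,y_2)\mapsto y_1\cos t+y_2\sin t$ embeds the Euclidean plane isometrically into $C[0,\pi]$. Our least squares examples are therefore also Chebyshev problems on an interval. For analytic data, the critical growth exponent in Chebyshev approximation is thus $1/4$ on finite sets and $1/8$ on intervals.

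## 4. General Discussion

Without a step bound, (1.1), (1.2) is the damped Gauss–Newton method or, in the maximum norm, the method of Osborne and Watson [11]. Schaback [19] uses a constant bound, and Madsen [9] adjusts it from step to step. Reemtsen [15] covers all continuous choices $l(a)$, all norms, and infinitely many linear constraints.

The sufficiency part of Theorem 3.1 follows familiar lines. The first series in (3.1) is the divergent series rule of Polyak [12]. For Lipschitz derivatives the second corresponds to Zoutendijk's condition [22], with $1/\mu_k$ in the role of the cosine of the descent angle. Powell [14] gives a growth condition in the same spirit for the model Hessians of a trust region method. The measure $\chi$ is used by Yuan [20].

Recent work on the choice of the radius includes Rieussec and Bastin [18] for update rules in trust region methods, Richtárik and Li [16] for minimization of a convex function over balls, and Richtárik and Qian [17] for linear models of smooth functions in general norms. We know of no earlier necessary and sufficient conditions for (1.1), (1.2), and of no earlier occurrence of (3.3) or (3.4).

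Powell [13] found that Newton's method with exact line search can converge to a singular nonstationary point. The phenomenon is analyzed by Byrd, Marazzi, and Nocedal [4]. Our example for Theorem 3.1 is of this kind and shows exactly which step bounds prevent the failure. Mascarenhas [10] constructs Gauss–Newton iterates approaching a cycle of nonstationary points. Yuan [21] constructs trust region iterates with nonstationary accumulation points.

Theorems 3.2 and 3.3 require a different construction, since it must work for a prescribed sequence that forces some accumulation point to be stationary. Our runs creep towards a stationary point as slowly as the class allows and make rare excursions to a nonstationary point of the same level. An excursion uses up an amount of order $\mu_k^{-2}$ of the remaining error $z(a_k)-\lim z(a_j)$. That error can be kept of order $S_k^{-1}$ in the polyhedral class and nearly of order $S_k^{-1/3}$ in the subanalytic class.

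The first of these rates comes from the zigzagging familiar from the Frank–Wolfe method [5]. The passage from a Łojasiewicz inequality to a rate is standard; see Attouch and Bolte [1]. The first part of Lemma 3.1 uses the principle of Drusvyatskiy, Ioffe, and Lewis [7] that a point with a small model decrease lies near an almost stationary point.

Two matters remain open. Theorem 3.3 does not cover sequences with both $\liminf\mu_k=0$ and $\limsup\mu_k=\infty$. Also, the excursions use the freedom to choose among the solutions of (1.1). We do not know the thresholds if a particular solution, such as the shortest, is prescribed.

## Appendix 1

Euclidean length is denoted by $|\cdot|$, and $\partial g$ is the limiting subdifferential. The first result is Theorem 3.1 of Bolte, Daniilidis, and Lewis [3]. It is stated there for critical points. At other points it follows from the closedness of the graph of $\partial g$.

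**Theorem 5.1.** *Let $g:\mathbb R^p\to\mathbb R\cup\{\infty\}$ be subanalytic and continuous on its closed domain, and let $g(\hat a)<\infty$. Then there are $\vartheta\in[\frac12,1)$ and $C>0$ such that*

$$|g(a)-g(\hat a)|^\vartheta\leqslant C|\xi|$$

*for all $a$ near $\hat a$ and all $\xi\in\partial g(a)$.*

The second consists of Gabrielov's theorem and the curve selection lemma; see [2, 6, 8].

**Theorem 5.2.** *A bounded set defined by finitely many analytic inequalities, Boolean operations, and quantifiers over bounded balls is subanalytic, provided the functions are analytic on the whole space. If $x$ lies in the closure of a subanalytic set $M$, there is an arc $x(\tau)$, analytic at $0$, with $x(0)=x$ and $x(\tau)\in M$ for small $\tau>0$.*

## Appendix 2

*Proof of Lemma* 2.1. (a) Let $\hat a+h\in E$, $n(h)\leqslant1$, and $m(\hat a,h)<z(\hat a)$. By convexity, $m(\hat a,h/2)<z(\hat a)$. For $a\in E$ near $\hat a$, the vector $h_a=\hat a+h/2-a$ is feasible in the definition of $\chi(a)$, and $z(a)-m(a,h_a)$ has a positive limit as $a\to\hat a$.

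(b) Convexity gives $z(a)-m(a,d)\geqslant\min\{1,\mu\}\chi(a)=\mu\sigma$. Hence, for $0\leqslant\ell\leqslant\min\{1,\mu\}$,

$$z(a+\ell d/\mu)\leqslant m(a,\ell d/\mu)+L\ell\,\omega(\ell)\leqslant z(a)-\ell\sigma+L\ell\,\omega(\ell).$$

Take $\ell=\min\{1,\mu,\gamma(\sigma/2L)\}$. ∎

*Proof of Theorem* 2.1. The values $z(a_k)$ decrease strictly to a limit $z^*$, which is the value of $z$ at every accumulation point. Put $y_k=z(a_k)-z^*>0$. Since $\chi(a_k)$ is bounded and $\inf\mu_k>0$, (2.2) with $\omega(t)=t$ gives

$$y_k-y_{k+1}\geqslant c_1\chi(a_k)^2\mu_k^{-2}.\tag{6.1}$$

The set of accumulation points is compact, so $\chi(a_k)\geqslant c_2y_k^\kappa$ for large $k$. Consequently

$$y_{k+1}^{1-2\kappa}-y_k^{1-2\kappa}\geqslant y_k^{-2\kappa}(y_k-y_{k+1})\geqslant c_3\mu_k^{-2}.$$

The hypothesis implies $S_k\to\infty$. Thus $y_k^{1-2\kappa}\geqslant c_4S_k$ for large $k$.

If some accumulation point is nonstationary, Lemma 2.1(a) and (6.1) give $y_k\geqslant c_5\mu_k^{-2}$ for infinitely many $k$. For these $k$ we obtain $S_k\leqslant C\mu_k^{4\kappa-2}$, a contradiction. ∎

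*Proof of Theorem* 3.1. Call $k$ *small* if $\mu_k\leqslant1$ and *large* otherwise.

*Sufficiency.* Consider a bounded run and a set $\mathcal K$ of indices on which $\chi(a_k)\geqslant\chi_0>0$. Put $c=\chi_0/2L$. By (2.2), the decrease of $z$ in step $k\in\mathcal K$ is at least a constant times the $k$th term of (3.1). Since $z\geqslant0$,

$$\text{the terms of (3.1) with }k\in\mathcal K\text{ have a finite sum.}\tag{6.2}$$

If no accumulation point is stationary, Lemma 2.1(a) lets us take for $\mathcal K$ all but finitely many indices. This contradicts (3.1).

*Necessity.* Let the sum in (3.1) be finite for some $c$. Multiplying $\omega$ by a large constant does not change $\mathcal C_\omega$, so we may assume $c=1$ and $\gamma(1)\leqslant1$. Put $\Phi(s)=s\gamma(s)$. Let $w_k=\mu_k$ for small $k$ and $w_k=\Phi(1/\mu_k)$ for large $k$. Then $S=\sum w_k<\infty$.

With $M\geqslant1$ to be fixed later, let $f=0$ and

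$$F(u,v)=\Big(\frac u{4M},\ 1+\varphi(v)\Big),\qquad\varphi(v)=\int_0^{|v|}\omega(t)\,dt,$$

in the $\ell_q$-norm. This problem lies in $\mathcal C_\omega$, has bounded level sets, and is stationary only at the origin.

Write $b=|v|$ and $\operatorname{sgn}0=1$. For $u>0$, (1.1) separates and is solved by

$$d_u=-\min\{u,\mu\},\qquad d_v=-D\operatorname{sgn}v,\qquad D=\min\{\mu,(1+\varphi(v))/\omega(b)\}.$$

We use these directions and start with $M/2<u_0<M$ and $\omega(b_0)<1/4$. We show inductively that $1\leqslant u_k\leqslant M$ and $\omega(b_k)\leqslant1/4$. The last inequality gives $b_k\leqslant1/4$ and $D_k\geqslant\min\{\mu_k,4\}$.

Along the segment, $z$ decreases at least until $v$ reaches zero. If the step ends at or beyond that point, the left derivative of $z^q$ at the minimizer is nonpositive. This gives

$$\omega(b_{k+1})D_k\leqslant|d_u|/(4M).\tag{6.3}$$

Put $V_k=b_k\omega(b_k)=\Phi(\omega(b_k))$.

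If $k$ is small, then $|d_u|\leqslant\mu_k=D_k$. Either $b_{k+1}\leqslant b_k$, or $b_{k+1}\leqslant\mu_k$ and, by (6.3), $\omega(b_{k+1})\leqslant1/4$. In both cases $V_{k+1}\leqslant V_k+w_k$.

If $k$ is large, then $D_k>1$, so $v$ reaches zero and (6.3) applies. With $r_k=\max\{1/\mu_k,\omega(b_k)\}\geqslant1/D_k$ we get $\omega(b_{k+1})\leqslant r_k/4\leqslant1/4$. Hence

$$V_{k+1}\leqslant\tfrac12\Phi(r_k)\leqslant\tfrac12(V_k+w_k),\qquad\lambda_k=\frac{b_k+b_{k+1}}{D_k}\leqslant\min\{\tfrac12,\,2(V_k+w_k)\}.$$

Summing the inequalities for $V_{k+1}$ shows that, over the large indices, $\sum V_k\leqslant2(1+S)$. Over these indices we therefore have $\sum\lambda_k\leqslant4+6S$.

A large step gives $u_{k+1}\geqslant(1-\lambda_k)u_k\geqslant e^{-2\lambda_k}u_k$, and a small one gives $u_{k+1}\geqslant u_k-\mu_k$. Thus

$$u_{k+1}\geqslant\tfrac12Me^{-8-12S}-S,$$

which is at least $1$ if $M$ is large enough. This completes the induction.

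The $u_k$ decrease to a limit that is at least $1$. If infinitely many indices are large, the bounds on $V_k$ give $v_k\to0$. Otherwise the step lengths are summable. In either case the run converges to a nonstationary point. For linear $\omega$ the map $F$ is quadratic. ∎

*Proof of Corollary* 3.1. Part (a) is the case $\omega(t)=t$. The condition in (b) implies (3.1) for every modulus, and so it is sufficient.

If it fails, then $\sum_{\mu_k\leqslant1}\mu_k<\infty$, and the number $N_j$ of indices with $j<\mu_k\leqslant j+1$ is finite for each $j\geqslant1$. Choose $c_i>0$ with $\sum_{i\geqslant j}c_i\leqslant2^{-j}/(1+N_j)$ for all $j$, and put

$$\gamma(s)=\sum_{i\geqslant1}c_i\max\{0,\,s-1/(i+1)\}.$$

Its inverse is a modulus, and $N_j\gamma(1/j)\leqslant2^{-j}$. So (3.1) fails for $c=1$. ∎

*Proof of Lemma* 3.1. Write $z^*=z(\hat a)$ and $y=z(a)-z^*$, where $0<y\leqslant1$. Choose $0<\delta\leqslant1$ such that $|h|\leqslant\delta$ implies $n(h)\leqslant1$.

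*Subanalytic problems.* There is an $L>0$ such that, for $a\in E$ near $\hat a$,

$$z(a+h)\geqslant z(a)-\chi(a)-L|h|^2\qquad\text{if }a+h\in E,\ |h|\leqslant\delta.$$

Let $h$ minimize $z(a+h)+2L|h|^2$ over these vectors. Comparison with $h=0$ gives $L|h|^2\leqslant\chi(a)$, and hence $z(a+h)\geqslant z(a)-2\chi(a)$.

We may assume that $\chi(a)<y/4$, since otherwise the claim holds for every $\kappa\geqslant1$. For $a$ close to $\hat a$ we then have $|h|<\delta$. Thus $-4Lh\in\partial g(a+h)$, where $g=z$ on $E$ and $g=\infty$ elsewhere. Theorem 5.1 yields

$$(y/2)^\vartheta\leqslant4C\sqrt{L\chi(a)}.$$

This gives the exponent $\kappa=2\vartheta<2$.

*Polyhedral problems.* By convexity, $\chi$ is at least $\delta$ times its Euclidean counterpart, so we may assume $n=|\cdot|$. There are finitely many analytic functions $r_i$ and affine functions $s_j$ with

$$z(a)=\max_ir_i(a),\qquad m(a,h)=\max_i\big(r_i(a)+r_i'(a)h\big),\qquad E=\{a\mid s_j(a)\geqslant0\text{ for all }j\}.$$

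Suppose the claim is false. Then $(\hat a,0)$ lies in the closure of the subanalytic set

$$\{(a,\varepsilon)\mid a\in E,\ |a-\hat a|\leqslant1,\ 0<\varepsilon\leqslant1,\ y>0,\ \chi(a)\leqslant\varepsilon y\}.$$

Theorem 5.2 provides an analytic arc $a(\tau)$ issuing from $\hat a$ along which $y>0$ and $\chi=o(y)$.

Let $g(\tau)$ be any of the functions $r_i(a(\tau))-z^*$ and $s_j(a(\tau))$. For $h=-\eta\tau a'(\tau)$, the corresponding linearized value is $g-\eta\tau g'$. Unless $g\equiv0$, this equals $(1-\eta\nu+o(1))g$, where $\nu\geqslant0$ is the order of vanishing of $g$ at $0$.

Fix $\eta\in(0,1)$ with $\eta\nu\leqslant1/2$ for all these orders. For small $\tau$, linearization then preserves the sign of every $g$. In particular $a+h\in E$. If $r_i(a(\tau))-z^*$ is positive, then its order is at least $1$, because $r_i(\hat a)\leqslant z^*$. Therefore $m(a,h)-z^*\leqslant(1-\eta/2)y$. This means $\chi\geqslant\eta y/2$ along the arc, a contradiction. ∎

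### Slow runs and excursions

The necessity parts of Theorems 3.2 and 3.3 rest on two lemmas. We assume (3.2), since otherwise Theorem 3.1 already supplies a polynomial counterexample in $\ell_1$ and in $\ell_2$. All our conditions are unchanged if the $\mu_k$ are multiplied by a common constant, and this can be compensated by scaling the parameters.

We consider two planar problems with $f=0$ and $z=1+Y$, where $Y(u,v)=P(u)+v^2$.

*Case I.* Here $P(u)=|u|$, and $F_0=(1+v^2,u)$ in the $\ell_1$-norm. In this case we require $\mu_k\geqslant10$ for all $k$.

*Case II.* Here $F_0=(1+Y)(\cos u,\sin u)$ in the Euclidean norm. The function $P\in C^\infty(\mathbb R)$ satisfies $P\geqslant0$, $P(0)=0$, $|P''|\leqslant1/100$, and $P'>0$ on $(0,1/2]$. It follows that, for $u\geqslant0$,

$$P'(u)\leqslant u/100,\qquad P(u)\leqslant u^2/200,\qquad P'(u)^2\leqslant P(u)/50.\tag{6.4}$$

Call $(u,v)$ a *state* if $0<u\leqslant1/2$ and $b=|v|\leqslant1/20$. States are nonstationary. Put $\rho=1+v^2$ in Case I and $\rho=1+Y$ in Case II. The linearized errors are

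$$m=|\rho+2vh_v|+|u+h_u|\quad\text{(I)},\qquad m^2=(\rho+P'h_u+2vh_v)^2+\rho^2h_u^2\quad\text{(II)}.$$

At a state, (1.1) is therefore solved by $d_v=-D\operatorname{sgn}v$, where $D=\min\{\mu,\rho/(2b)\}$, together with

$$d_u=-u\quad\text{(I)},\qquad d_u=-\min\Big\{\mu,\ \frac{(\rho-2bD)P'}{P'^2+\rho^2}\Big\}\quad\text{(II)}.$$

In Case II, $|d_u|\leqslant\min\{D,P'(u)\}$. In both cases, $\mu\geqslant10$ implies $D\geqslant10$. A *slow run* is a run with these directions, started from a state at some index $k_0$.

**Lemma 6.1.** (a) *A slow run consists of states, satisfies $0.99u_k\leqslant u_{k+1}\leqslant u_k$, and has $u_k\to0$.*

(b) *In Case I, $u_k\geqslant1/(CS_k)$ for large $k$, with an absolute constant $C$.*

(c) *In Case II, let $P(u)=\sin^\nu u/(100\nu^2)$ with $\nu\geqslant2$ even, and let all $\mu_k\geqslant10$. Then $P(u_k)\geqslant c_\nu S_k^{-\nu/(3\nu-4)}$ for large $k$, where $c_\nu>0$.*

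*Proof.* As in (6.3), either the step ends before $v$ reaches zero, or

$$2b_{k+1}D_k\leqslant P'(u_{k+1})|d_u|,\qquad\lambda_k=(b_k+b_{k+1})/D_k.\tag{6.5}$$

If $\mu_k\geqslant10$, the second alternative holds.

In Case I, (6.5) gives $b_{k+1}\leqslant1/40$ and $\lambda_k<1/100$. In Case II we get $b_{k+1}\leqslant\max\{b_k,1/400\}$ and $|d_u|\leqslant u_k/100$. This proves the first two statements of (a). By Corollary 3.1(a), some accumulation point is stationary. Its $u$-coordinate must be zero, and so $u_k\to0$.

For (b) and (c), note that $|d_u|\leqslant u_k^\alpha$ and $P'(u_{k+1})\leqslant u_k^\beta$, with $(\alpha,\beta)=(1,0)$ and $(\nu-1,\nu-1)$, respectively. Put $r_k=\max\{1/\mu_k,2b_k\}\geqslant1/D_k$. Then (6.5) gives

$$2b_{k+1}\leqslant u_k^{\alpha+\beta}r_k\leqslant r_k/2.$$

Hence $r_{k+1}^2\leqslant\mu_{k+1}^{-2}+r_k^2/4$, and $\sum_{k_0\leqslant i<k}r_i^2\leqslant2(S_k+1)$.

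With $j=2\alpha+\beta$ and $k>k_0$,

$$u_k-u_{k+1}\leqslant u_k^\alpha(b_k+b_{k+1})r_k\leqslant u_{k-1}^{\,j}(r_{k-1}^2+r_k^2).$$

Since $u_{k+1}\geqslant0.98u_{k-1}$, it follows that

$$u_{k+1}^{1-j}-u_k^{1-j}\leqslant(j-1)\,0.98^{-j}(r_{k-1}^2+r_k^2).$$

As $S_k\to\infty$, summation yields $u_k^{1-j}\leqslant C_jS_k$ for large $k$, where $C_j$ depends only on $j$. In (b) we have $j=2$. In (c) we have $j=3\nu-3$ and $P(u)\geqslant(u/2)^\nu/(100\nu^2)$. ∎

**Lemma 6.2.** *Fix $K\geqslant1$ in Case I, and let $K=1$ in Case II. Suppose that every slow run has pairs of indices $s<e$, with $s$ arbitrarily large, such that $\mu_s,\mu_e\geqslant10$ and*

$$\sum_{s<k<e}\mu_k+\frac2{K\mu_e^2}\leqslant\frac12P(u_{s+1}).\tag{6.6}$$

*Then some unconstrained problem with four parameters and the same norm on $\mathbb R^2$ has a bounded run with a nonstationary accumulation point. Its map $F$ is $C^\infty$, and is analytic if $F_0$ is.*

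*Proof.* The parameters are $(u,v,x,t)$. We use the norm $n=\max\{|u|,|v|,|x|/2,|t|\}$, which becomes the maximum norm when $x$ is rescaled. Put

$$B(x)=\frac{x^2}{x^2+(1-x)^2},\qquad A=1-B,\qquad G=AY+Bt+Kx^2(1-x)^2.$$

Let $f=0$, and define

$$F=\big(1+Av^2+Bt+Kx^2(1-x)^2,\ Au\big)\quad\text{(I)},$$

$$F=(1+G)\big(\cos(Au),\sin(Au)\big)\quad\text{(II)}.$$

Then $z\geqslant1+G$ everywhere, with equality at all iterates constructed below. To verify (1.2), it therefore suffices to show that the new iterate minimizes $G$ on the segment.

The functions $A$, $B$, and $x^2(1-x)^2$ have zero derivative at $x=0$ and $x=1$. Thus:

- At $x=0$, $m$ is the linearized error of the planar problem. The components $d_x,d_t$ are arbitrary, subject to $n(d)\leqslant\mu$.
- At $x=1$, $m=|1+t+h_t|$. The components $d_u,d_v,d_x$ are arbitrary, subject to $n(d)\leqslant\mu$. Such points with $t>-1$ are nonstationary.

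The run is built in rounds. Each round starts, at some index $k_0$, from a point $(u,v,0,t)$ where $(u,v)$ is a state and $|t|\leqslant1$. In Case II we also require

$$|t-\tau|\leqslant u/2\qquad\text{for all }\tau\in[0,P(u)].\tag{6.7}$$

The first round starts at $(1/2,0,0,0)$.

*Waiting.* Let $(u_k,v_k)$ be a slow run from $(u,v)$. We follow it with $d_x=0$ up to an index $s$ from (6.6), and put $\tau=P(u_{s+1})$.

Meanwhile the free component $d_t$ can move $t$ monotonically by any amount up to $\sum_{k_0\leqslant k<s}\lambda_k\mu_k$. In Case I this sum tends to infinity with $s$, because $u_{k+1}=(1-\lambda_k)u_k\to0$ and $\lambda_k<1/100$. In Case II it is at least $u-u_s$, which tends to $u$. Hence we can choose $s$ so large that $u_s\leqslant1/100$ and that we can arrive with $t=\tau$.

*Departure.* In step $s$ take the direction $(d_u,d_v,2D_s,0)$, where $d_u,d_v$ are those of the slow run. On the whole segment,

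$$Y\geqslant Y(u_{s+1},v_{s+1})\geqslant\tau.$$

So $G-\tau=A(Y-\tau)+Kx^2(1-x)^2\geqslant0$, with equality at $\lambda=1/(2D_s)$. We move to that point. It has the form $(\tilde u,\tilde v,1,\tau)$ with $0<\tilde u\leqslant u_s$ and $0.45\leqslant|\tilde v|\leqslant0.5$.

For $s<k<e$ we have $\mu_k<1$, and we take $d=(0,0,0,-\mu_k)$, $\lambda=1$. By (6.6), we reach index $e$ with a value $t_e$ satisfying

$$\frac\tau2+\frac2{K\mu_e^2}\leqslant t_e\leqslant\tau.\tag{6.8}$$

*Return.* Define $u'\in(0,u_s)$ by $P(u')=\tau/4$. Let $v'$ be the root of smaller modulus of

$$P'(u')(u'-\tilde u)+2v'(v'-\tilde v)=0.\tag{6.9}$$

The roots are real because $|P'(u')(u'-\tilde u)|\leqslant1/100$. Their product shows that

$$|v'|\leqslant P'(u')u_s/|\tilde v|\leqslant3P'(u')u_s\leqslant0.03.$$

Hence $(u',v')$ is a state. Moreover $v'^2\leqslant\tau/4$. In Case I this follows from $\tau\geqslant0.99u_s$ and $u_s\leqslant1/100$, and in Case II from (6.4). Thus $y'=Y(u',v')\leqslant\tau/2$.

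Since $|v'-\tilde v|\geqslant0.4$ and $|u'-\tilde u|\leqslant1/100$, the function $Y$ is convex on the line through $(\tilde u,\tilde v)$ and $(u',v')$. By (6.9), its minimum on this line is $y'$.

In step $e$ take

$$d=\big(\mu_e(u'-\tilde u),\ \mu_e(v'-\tilde v),\ -\mu_e,\ -(1+t_e)\big).$$

This solves (1.1). Put $\xi=\lambda\mu_e$ and $\delta=t_e-y'$, so that $\delta\geqslant2/(K\mu_e^2)$ by (6.8). On the segment, $x=1-\xi$ and $Y\geqslant y'$. Therefore

$$G-y'\geqslant(1-\xi)^2\Big[K\xi^2+\frac{\delta-2\xi/\mu_e}{\xi^2+(1-\xi)^2}\Big].$$

The bracket is nonnegative if the numerator is. Otherwise, since the denominator is at least $1/2$, the bracket is at least

$$K\xi^2+2\delta-4\xi/\mu_e\geqslant2\delta-4/(K\mu_e^2)\geqslant0.$$

So $\xi=1$, where $G=y'$, is a minimizer. We move to $(u',v',0,t')$, where $t'=t_e-(1+t_e)/\mu_e$.

Clearly $|t'|\leqslant1$. In Case II, (6.6) gives $2/\mu_e\leqslant\sqrt\tau$. Hence $t'$ is within $\tau+\sqrt\tau\leqslant2\sqrt\tau$ of every point of $[0,\tau/4]$. By (6.4), $u'\geqslant7\sqrt\tau$. So (6.7) holds again, and the next round can start.

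The resulting run is infinite and bounded. Each round contains an iterate with $x=1$ and $t\geqslant0$. Any accumulation point of these iterates is nonstationary. ∎

*Proof of Theorem* 3.2. The implication (i) ⇒ (ii) is trivial.

(iii) ⇒ (i). Suppose that $\sum\mu_k=\infty$ and that $\hat a$ is a nonstationary accumulation point of a bounded run. We show that $(\mu_k)$ permits excursions.

Choose $r>0$ such that $\chi$ is bounded away from zero on $\{a\in E\mid n(a-\hat a)\leqslant2r\}$. Let $\mathcal K$ be the set of indices of the iterates in this set. By (6.2), the bounds $\mu_k\leqslant1$ with $k\in\mathcal K$ are summable, and each interval $(1,N]$ contains $\mu_k$ for only finitely many $k\in\mathcal K$. Choose $k_0$ such that the summable part contributes less than $r/2$ from $k_0$ on.

Let $i\geqslant k_0$ and $n(a_i-\hat a)\leqslant r$. As long as the bounds from index $i$ on are at most $1$, the run stays within $3r/2$ of $\hat a$. Since $\sum\mu_k=\infty$, there is a first $e\geqslant i$ with $\mu_e>1$, and $i,\dots,e\in\mathcal K$. In particular, infinitely many bounds exceed $1$.

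For large $i$, let $s$ be the last index before $i$ with $\mu_s>\min\{1,r/2\}$. Then $s\to\infty$ as $i\to\infty$. Assume $s\geqslant k_0$. If $s<k<i$ and $k+1,\dots,i\in\mathcal K$, then

$$n(a_k-\hat a)\leqslant r+r/2+\mu_k\leqslant2r.$$

By backward induction, all indices strictly between $s$ and $e$ belong to $\mathcal K$, and their bounds are at most $1$. Letting $i\to\infty$ gives $\sum_{s<k<e}\mu_k\to0$ and $\mu_e\to\infty$, as required.

(ii) ⇒ (iii). By Theorem 3.1, (ii) implies (3.2), and hence $\sum\mu_k=\infty$. Suppose that $(\mu_k)$ permits excursions. After scaling, we may assume $\mu_{s_j},\mu_{e_j}\geqslant10$. Necessarily $s_j\to\infty$.

Let $J_j=[\frac124^{-j},4^{-j}]$ for $j\geqslant1$. Choose a $C^\infty$ function $p_0\geqslant0$ with $|p_0'|\leqslant1/200$ whose zero set is $(-\infty,0]\cup\bigcup J_j$. Put

$$y_j=\int_0^{4^{-j}/2}p_0(u)\,du>0.$$

By passing to a subsequence of the pairs, we arrange that

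$$\sum_{s_j<k<e_j}\mu_k+2\mu_{e_j}^{-2}\leqslant y_j/2.$$

Next choose a $C^\infty$ function $p_1$ that vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and satisfies $|p_1'|\leqslant1/200$ and

$$p_1\leqslant4^{-j-1}/(s_j+1)\quad\text{on }J_j.$$

Both functions can be obtained as sums of bump functions with small coefficients. Then $P(u)=\int_0^u(p_0+p_1)$ meets the requirements of Case II.

Consider a slow run, and let $j$ be so large that $4^{-j}<u_{k_0}$ and $s_j>k_0$. The first $u_k\leqslant4^{-j}$ is at least $0.99\cdot4^{-j}$. A step from a point of $J_j$ lowers $u$ by at most $P'(u)\leqslant4^{-j-1}/(s_j+1)$. Therefore $u_{s_j+1}\geqslant\frac124^{-j}$, and $P(u_{s_j+1})\geqslant y_j$.

Thus (6.6) holds for the pair $(s_j,e_j)$, and Lemma 6.2 contradicts (ii). ∎

*Proof of Theorem* 3.3. *Sufficiency.* Part (b) follows from Theorem 2.1 and Lemma 3.1 with $\kappa=1$.

In (a), compactness gives a common exponent $\kappa<2$ at all accumulation points of a bounded run. Condition (3.3) forces $S_k\to\infty$, since otherwise both $S_k$ and $\mu_k$ would be bounded, which is impossible. As $4\kappa-2<6$, it also gives $\mu_k^{4\kappa-2}=o(S_k)$. So Theorem 2.1 applies.

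*Necessity.* We may assume that $\mu_k\geqslant10$ and that (3.2) holds, so that $S_k\to\infty$. We apply Lemma 6.2 with $s=e-1$. Condition (6.6) then reads

$$K\mu_e^2P(u_e)\geqslant4.$$

If (3.4) fails, there is a $\delta>0$ with $\mu_e^2\geqslant\delta S_e$ for infinitely many $e$. In Case I, Lemma 6.1(b) gives $\mu_e^2u_e\geqslant\delta/C$ for all large such $e$, on every slow run. Take $K=\max\{1,4C/\delta\}$. The resulting $\ell_1$-problem is polyhedral. The isometry $(y_1,y_2)\mapsto(y_1+y_2,y_1-y_2)$ turns it into a Chebyshev problem on two points.

If (3.3) fails, there is an $\varepsilon>0$ with $\mu_e^6\geqslant S_e^{1+\varepsilon}$ for infinitely many $e$. Choose an even $\nu$ with

$$\frac\nu{3\nu-4}<\frac{1+\varepsilon}3.$$

By Lemma 6.1(c), $\mu_e^2P(u_e)\to\infty$ along these indices, on every slow run. Lemma 6.2, Case II, yields the required analytic least squares problem. ∎

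*Proof of Corollary* 3.2. The last column follows from Theorem 3.1 and Corollary 3.1, with $\gamma(s)=s^{1/\alpha}$ in the Hölder case. It also excludes $\theta<-1$ and $\theta>1/2$ from the middle column.

Theorem 3.2 gives admissibility in every class for $-1\leqslant\theta\leqslant0$, and excludes $\theta>0$ in the first three rows.

For $0<\theta<1/2$, $S_k$ is of exact order $k^{1-2\theta}$. Then (3.3) means $6\theta\leqslant1-2\theta$, and (3.4) means $2\theta<1-2\theta$. For $\theta=1/2$, $S_k$ grows logarithmically and both conditions fail. ∎
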